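# A SHARP LOWER BOUND FOR CONVEX CRITERIA IN A RECOVERY PROBLEM WITH SIGNAL-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data corrupted by signal-dependent Gaussian noise are often restored by minimizing a convex criterion, although the negative log-likelihood is not convex. In this paper, we determine how much accuracy must be lost in a problem with two unknown coefficients, where a dark line with a parabolic profile is recovered from $N$ pixels. The error is the sum of the squared relative intensity errors, each truncated at one. The noise variance floor $\varepsilon$ lies between $N^{-2}$ and $N^{-\gamma}$, for a fixed $\gamma>0$. The exact likelihood, under a convex constraint, then has a bounded expected error. For criteria made of convex pixelwise data terms and of a convex penalty and constraint on the two coefficients, the best worst-case expected error is of exact order $(\sqrt\varepsilon\log^2N+N^{-1/2}\log N)^{-1}$, which reaches $\sqrt N/\log N$. The lower bound holds for a single observed image and needs no consistency, smoothness or moment assumption.

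## 1. INTRODUCTION

Many recovery methods minimize the sum of a data term $g$ and a penalty $f$ over a constraint set $C$. Convexity makes such problems tractable, but the noise model does not always provide it. For a Gaussian observation $y$ whose mean and variance both equal $m$, the negative log-likelihood is, up to a constant,
$$\frac{(y-m)^2}{2m}+\frac12\log m. \tag{1}$$

Pustelnik, Chaux and Pesquet [1] (see also [2]) keep the first term, which is convex. They modify it by a quadratic extension and minimize the result with a constrained forward-backward algorithm. One may hope that a better convex data term, penalty or constraint would compensate for the missing logarithm. We show by an example how far such improvements can go.

Consider pixels located at $\theta_i=-2+(4i-2)/N$, $1\le i\le N$, and the affine intensity model
$$(\forall x\in\mathbb R^2)\qquad m_i(x)=\varepsilon+\theta_i^2-2\theta_ix_1+x_2 .$$
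Writing $x=(t,t^2+h)$, we have $m_i(x)=\varepsilon+(\theta_i-t)^2+h$. The true coefficient vector is $\bar x=(\varphi,\varphi^2)$, where the position $\varphi\in[-1,1]$ of the dark line is unknown. Set $\bar m_i=m_i(\bar x)$. Under the law $\mathsf P_\varphi$, the observations $Y_i\sim\mathcal N(\bar m_i,\bar m_i)$ are independent. The error of an estimate $x$ is
$$\mathcal E(x,\varphi)=\sum_{i=1}^N\min\Big\{1,\Big(\frac{m_i(x)}{\bar m_i}-1\Big)^2\Big\}.$$
Relative errors suit this noise, whose Fisher information is of order $m^{-2}$ for bounded $m$.

The risk of a criterion $\Phi_Y$ is
$$R(\Phi)=\sup_{|\varphi|\le1}\mathsf E_\varphi\sup_{x\in\operatorname{Argmin}\Phi_Y}\mathcal E(x,\varphi),$$
where the inner supremum is replaced by $N$ if the set of minimizers is empty or unbounded. The worst minimizer is used because every estimator minimizes the zero criterion. Let $\Gamma_0$ denote the class of proper lower semicontinuous convex functions. We address the following question.

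**Problem 1.1** Call *convex criterion* any function
$$\Phi_Y(x)=f(x)+\sum_{i=1}^N\psi_i(m_i(x),Y_i), \tag{2}$$
where $f\in\Gamma_0(\mathbb R^2)$, each $\psi_i$ is Borel, and each $\psi_i(\cdot,y)\in\Gamma_0(\mathbb R)$ has an open domain containing $[\varepsilon,10]$. Find the smallest risk of a convex criterion.

The function $f$ may include the indicator function $\iota_C$ of a closed convex set. All the functions may be designed with knowledge of $N$, $\varepsilon$ and the family of true signals.

After subtracting $\varepsilon$ from the data, the noise model is that of [1, Section 5] with $T=\mathrm{Id}$, $\alpha_1=1$, $\alpha_0=\varepsilon$ and $\delta=0$. The criteria of [1], with or without quadratic extension, reduce to (2) whenever their constraint set confines the image to the above affine plane. It suffices to continue the data terms affinely below $m=\varepsilon$, move their domain restriction into $f$, and minimize the coercive penalty over the admissible frame coefficients of each image.

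Throughout, $\gamma\in\,]0,1]$ is fixed, $N$ is large enough in terms of $\gamma$, and
$$N^{-2}\le\varepsilon\le N^{-\gamma}. \tag{3}$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $\gamma$, and $c$ denotes such a positive constant. We set
$$L=\log N,\qquad d_N=\frac1{\sqrt N\,L},\qquad G(d)=\frac{Nd^2}{\sqrt\varepsilon+d}.$$

**Theorem 1.2** *Under (3), the following properties hold.*

(i) *Every convex criterion satisfies*
$$R(\Phi)\gtrsim G(d_N)=\frac1{\sqrt\varepsilon\,\log^2N+N^{-1/2}\log N}.$$

(ii) *Some convex criterion, whose data term has a Lipschitz-continuous gradient for each $Y$, satisfies $R(\Phi)\lesssim G(d_N)$.*

(iii) *Minimizing the exact negative log-likelihood over the convex set $C=\{x\mid x_1^2\le x_2\le4\}$ gives a risk $O(1)$.*

In particular, for $N^{-2}\le\varepsilon\le(N\log^2N)^{-1}$, the best convex risk is of order $\sqrt N/\log N$.

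The statistical cost of convexity has been studied in other settings. Feng, Kao, Xu and Samworth [4] found the convex loss with the smallest asymptotic variance in regression with identically distributed additive errors. Compton and Schramm [5, Theorem 4.6] proved a barrier to exact recovery for a common convex function of the residuals in a planted heteroskedastic model. Lower bounds for penalized least squares were obtained in [6] for convex penalties and in [7] for separable ones. In imaging, particular surrogates of the Poisson likelihood are compared in [8], and an algorithm able to handle the nonconvex term (1) is given in [3]. Theorem 1.2 differs from these results in that the data term of each pixel, the penalty and the constraint are optimized together. The resulting gap is polynomial in $N$ with only two unknowns, and its order is determined.

In Section 2, we collect some properties of the model. The exact likelihood is analyzed in Section 3. Section 4 contains the proof of the lower bound, which is the main contribution. A convex criterion attaining it is constructed in Section 5.

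## 2. SOME PROPERTIES OF THE OBSERVATION MODEL

Given $\varphi$, set $\alpha_i=\theta_i-\varphi$. For $x=(t,t^2+h)$ and $d=t-\varphi$,
$$m_i(x)-\bar m_i=-2\alpha_id+d^2+h. \tag{4}$$
We shall use the inequalities $\lambda G(d)\le G(\lambda d)\le\lambda^2G(d)$ for $\lambda\ge1$, together with
$$(\forall t\in\mathbb R)(\forall r\ge1/N)\qquad\sum_i(|\theta_i-t|+r)^{-2}\lesssim N/r. \tag{5}$$

**Proposition 2.1**

(i) *If $h=0$, then*
$$\min\Big\{1,\Big|\frac{m_i(x)}{\bar m_i}-1\Big|\Big\}\lesssim\frac{|d|}{|\alpha_i|+\sqrt\varepsilon+|d|}\qquad\text{and}\qquad\mathcal E(x,\varphi)\lesssim G(|d|).$$

(ii) *Let $0<\Delta\le1/4$ satisfy $G(\Delta)\ge8$, and set $r=\sqrt\varepsilon+\Delta$. If $\mathcal E(x,\varphi)\le G(\Delta)/800$, then*
$$|d|\le\Delta/2\qquad\text{and}\qquad|h|\le\Delta r. \tag{6}$$

*Proof.* (i) The first bound follows from (4) when $|d|\le|\alpha_i|+\sqrt\varepsilon$, and it is trivial otherwise. The second follows from (5).

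(ii) We have $Nr\ge8$ and $r\le1/2$. Hence each of the intervals $[r,2r]$ and $[-2r,-r]$ contains at least $Nr/8$ of the $\alpha_i$. Each therefore contains a pixel with relative error at most $\Delta/(10r)$. As $\bar m_i\le5r^2$ there, (4) is at most $\Delta r/2$ in absolute value at these two pixels. Since (4) is affine in $\alpha_i$, we get $|d|\le\Delta/4$ and $|d^2+h|\le\Delta r/2$, which imply (6). ∎

The density of $\mathcal N(m,m)$ is
$$p_m(y)=(2\pi m)^{-1/2}\exp\Big(y-\frac{y^2}{2m}-\frac m2\Big). \tag{7}$$

**Proposition 2.2** *Let $0<m\le10$, $m'>0$ and $e=\min\{1,|m'/m-1|\}$. Then*
$$\Big(1-\frac{p_{m'}(y)}{p_m(y)}\Big)_+\lesssim\Big(1+\frac{y^2}m\Big)e\qquad\text{and}\qquad\int\sqrt{p_mp_{m'}}\le\exp(-ce^2).$$

*Proof.* The first inequality is trivial if $e\ge1/2$. Otherwise, use $1-u\le-\log u$ and (7). A Gaussian integration bounds the integral by $(2\sqrt{mm'}/(m+m'))^{1/2}$, which gives the second. ∎

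## 3. PERFORMANCE OF THE EXACT LIKELIHOOD

We follow the classical covering method for likelihood estimators [9, 10].

**Proposition 3.1** *Theorem 1.2(iii) holds. Moreover, any measurable minimizer $\hat x$ satisfies $\mathsf E_\varphi\|\hat x-\bar x\|^2\lesssim\sqrt\varepsilon/N$.*

*Proof.* Up to a term independent of $m$, the criterion is
$$\ell(m)=\frac12\sum_i\Big(\frac{Y_i^2}{m_i}+m_i+\log m_i\Big).$$
Let $\delta_0=c_0\varepsilon^{1/4}/\sqrt N$, with $c_0$ a small absolute constant. By (3), $\delta_0\le\sqrt\varepsilon$ and $G(\delta_0)\asymp1$. Divide $C$ into the cells
$$t-\varphi\in\delta_0[j,j+1],\qquad h\in\delta_0\sqrt\varepsilon\,[l,l+1],\qquad j\in\mathbb Z,\ l\in\mathbb N .$$

Fix a point of a nonempty cell, with abscissa $t'$ and intensities $m_i'$. Every point $x$ of this cell has intensities $m_i'(1+e_i)$, where
$$e_i=\frac{-2(\theta_i-t')v_1+v_2}{m_i'},\qquad|v_1|\le\delta_0,\quad|v_2|\le2\delta_0\sqrt\varepsilon .$$
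By (5), $\sum_ie_i^2\le1/4$ on this whole rectangle if $c_0$ is small.

The inequalities $(1+e)^{-1}\ge1-e$ and $\log(1+e)\ge e-e^2$ bound $\ell(m(x))$ from below, up to $O(1)$, by an affine function of $(v_1,v_2)$. This function is minimal at one of the four vertices. At a vertex, it equals $\ell(m'')+O(1)$, where $m_i''=m_i'/(1-e_i)$.

Thus, if the cell contains a minimizer, one of four deterministic vectors $m''$ satisfies $\ell(m'')\le\ell(\bar m)+O(1)$. The square root of the error varies by $O(1)$ among these vectors and the points of the cell. Apply Markov's inequality to the square root of the likelihood ratio. By Proposition 2.2, the cell contains a minimizer with probability $\lesssim\exp(-c\mathcal E_{j,l})$, where $\mathcal E_{j,l}$ is the largest error on the cell.

Set $n=1+|j|+l$, so that $n\lesssim\delta_0^{-2}$. If a point of the cell satisfies (6) with $\Delta=\lambda\delta_0$ and $\lambda\ge1$, then $n\le5\lambda^2$. Taking for $\lambda$ a small multiple of $\sqrt n$ in Proposition 2.1(ii), we obtain $\mathcal E_{j,l}\gtrsim\sqrt n$ as soon as $n$ exceeds a constant. Hence $\sum_{j,l}\mathcal E_{j,l}\exp(-c\mathcal E_{j,l})\lesssim1$. The second claim follows in the same way, since $\|x-\bar x\|\lesssim n\delta_0$ on the cell. ∎

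## 4. LOWER BOUND FOR CONVEX CRITERIA

The proof compares two consequences of accuracy. Since a minimizer must follow a small shift of the dark line, the slopes of the bright data terms must fluctuate very little relative to the total size of all slopes. On the other hand, every pixel is bright for some position of the line, and convexity then bounds this total size by about $\sqrt N$ times the fluctuations.

### 4.1 Reduction and notation

Suppose that a convex criterion satisfies
$$R(\Phi)<\kappa\,G(d_N). \tag{8}$$
We derive a contradiction for a small constant $\kappa$. No constant below depends on the criterion.

Let $s_i(m,y)$ be the right derivative of $\psi_i(\cdot,y)$ at $m\in[\varepsilon,10]$. Let $c_i(m)$ be the lowest median of $s_i(m,U)$, with $U$ uniform on $[0,1]$. Both $s_i(\cdot,y)$ and $c_i$ are nondecreasing.

Given $\varphi$, the *dark* and *bright* pixels are respectively
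$$\mathbb D=\{i\mid|\alpha_i|<1/10\},\qquad\mathbb B=\{i\mid|\alpha_i|\ge1/10\}.$$
For $i\in\mathbb B$, set $D_i=|s_i(\bar m_i,Y_i)-c_i(\bar m_i)|$. For $v>0$, we say that $\varphi$ is *$v$-quiet* if
$$\sum_{i\in\mathbb B}\mathsf E_\varphi\min\{1,D_i^2/v^2\}\le1\qquad\text{and}\qquad\sum_{i\in\mathbb B}\mathsf P_\varphi(D_i>L^7v)\le L^{-2}. \tag{9}$$
This property holds for large $v$ and persists when $v$ increases. Let $\xi(\varphi)$ be the infimum of such $v$.

We may assume that $\xi(\varphi)>0$ for almost every $\varphi$. To see this, add $\varrho ym$ to $\psi_1(m,y)$, noting that pixel 1 is always bright. A function in $\Gamma_0(\mathbb R^2)$ with a nonempty bounded set of minimizers is coercive. The minimizers of its small linear perturbations therefore exist and approach this set. The densities of the laws $\mathsf P_\varphi$ have a common integrable majorant, so (8) persists for small $\varrho$.

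For fixed $\varphi$, the variable $s_1(\bar m_1,Y_1)+\varrho Y_1$ has an atom for at most countably many $\varrho$, because level sets for distinct values of $\varrho$ share at most one point. By Fubini's theorem, some small $\varrho$ gives no atom for almost every $\varphi$. Then $D_1>0$ almost surely, and (9) fails for small $v$.

We can thus choose $\xi\in\,]0,+\infty[$ such that, for the Lebesgue measure on $[-1,1]$,
$$|\{\varphi\mid\xi(\varphi)\ge\xi\}|\ge\tfrac1{20}\ge|\{\varphi\mid\xi(\varphi)>\xi\}|. \tag{10}$$
Split $[-1,1]$ into twenty intervals of length $1/10$ and pick a $2\xi$-quiet point in each. A pixel can be dark only if $|\theta_i|<11/10$. To each such pixel, assign one of the twenty points, say $\varphi'$, with $1/4\le|\theta_i-\varphi'|\le1/2$, and set
$$\mu_i=\varepsilon+(\theta_i-\varphi')^2,\qquad D_i^*(y)=|s_i(\mu_i,y)-c_i(\mu_i)|.$$
By (9), summing over these pixels,
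$$\sum_i\int\min\Big\{1,\frac{(D_i^*)^2}{4\xi^2}\Big\}\,p_{\mu_i}\le20,\qquad\sum_i\int_{\{D_i^*>2L^7\xi\}}p_{\mu_i}\le20L^{-2}. \tag{11}$$

Finally, set
$$x^0=(0,1/2),\qquad m_i^0=m_i(x^0),\qquad c_i^0=c_i(m_i^0),\qquad\tilde f=f+\sum_ic_i^0\,m_i(\cdot).$$
Since $\mu_i\le m_i^0$, we have $c_i(\mu_i)\le c_i^0$. By (8) and Proposition 2.1(ii), $\operatorname{dom}f$ contains points within $o(1)$ of $(0,0)$ and $(\pm1,1)$. Hence $\tilde f$ has a finite Lipschitz constant $\Lambda$ on the ball of center $x^0$ and radius $1/8$.

### 4.2 A stability inequality

Let $0<\Delta\le L^3d_N$ and $L^{-3}\le\eta\le1$. Set
$$r=\sqrt\varepsilon+\Delta,\qquad\vartheta=L\Delta/\eta .$$
Both quantities tend uniformly to zero as $N\to\infty$. We say that $(\Delta,\eta)$ is *attained* if, for every $\varphi\in[-1,1]$, with $\mathsf P_\varphi$-probability at least $1-\eta$, minimizers exist and all satisfy (6).

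Fix $\varphi$ with $|\varphi|\le0.99$, and set $r_i=|\alpha_i|+r$. Independently for each pixel, draw a triple $(Y_i^-,Y_i,Y_i^+)$ whose marginals correspond to the positions $\varphi-\Delta$, $\varphi$ and $\varphi+\Delta$. We use a maximal coupling: the three entries coincide with subdensity equal to the minimum of the three densities. By Propositions 2.1(i) and 2.2, given that an entry with mean $m$ equals $y$, the triple is nonconstant with probability
$$\lesssim(1+y^2/m)\,\Delta/r_i. \tag{12}$$

Let $(\tilde Y_i^-,\tilde Y_i,\tilde Y_i^+)$ be the same triple if $i\in\mathbb D$, and an independent copy if $i\in\mathbb B$. Let $S$ be the set of pixels where at least one of the two triples is nonconstant. Define $\tilde D_i$ as $D_i$, with $\tilde Y_i$ in place of $Y_i$, and set
$$X_i=\big(s_i(\bar m_i,Y_i)-s_i(\bar m_i,\tilde Y_i)\big)\mathbf 1_{\{i\notin S\}}\qquad(i\in\mathbb B),$$
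$$W=\sum_{i\in\mathbb B}(D_i+\tilde D_i)+\sum_{i\in\mathbb D}\big(D_i^*(Y_i^-)+D_i^*(Y_i^+)\big).$$

**Proposition 4.1** *There is a constant $K$ such that, if $(\Delta,\eta)$ is attained, the following properties hold.*

(i) *With probability at least $1-12\eta$, some point $x$ with $\|x-\bar x\|\le K\Delta$ satisfies $\tilde f(x)-\tilde f(x^0)\le K(W+\vartheta\Lambda)$.*

(ii) *The Euclidean norm of $X$ satisfies $\mathsf P\big(\|X\|>K\vartheta(W+\Lambda)\big)\le96\eta$.*

*Proof.* For each of the four data sets $Y^\pm,\tilde Y^\pm$, select a minimizer $x$ when one exists. The data terms have open domains, so the subdifferential sum rule provides slopes $\sigma_i$ of these terms at $m_i(x)$ such that
$$-\sum_i\sigma_i\nabla m_i\in\partial f(x). \tag{13}$$
We choose $(x,\sigma)$ as a measurable function of that data set alone [11, Chapter 14]. By monotonicity of $\partial f$, any two of the four pairs satisfy
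$$\sum_i(\sigma_i-\sigma_i')\big(m_i(x)-m_i(x')\big)\le0. \tag{14}$$
A term of this sum is nonnegative whenever the two data sets agree at pixel $i$.

Set $b_i=c_i(\bar m_i)$ on $\mathbb B$ and $b_i=c_i^0$ on $\mathbb D$. Let $F$ and $\rho$ be the sums, over the four data sets, of
$$\sum_i|\sigma_i-b_i|\qquad\text{and}\qquad\sum_{i\in S}r_i|\sigma_i-b_i|,$$
respectively. Condition on one data set. Except with probability $1/N\le\eta$, all its entries satisfy $y^2/m\lesssim L$. By (12), each pixel then belongs to $S$ with conditional probability $\lesssim L\Delta/r_i$. Apply the conditional Markov inequality to each data set in turn. With probability at least $1-12\eta$, the four minimizers satisfy (6) around their own true positions, and
$$\rho\lesssim\vartheta F. \tag{15}$$
We work on this event.

A minimizer with superscript $\pm$ satisfies (4) with
$$\pm d\in[\Delta/2,3\Delta/2],\qquad|d^2+h|\le4\Delta r. \tag{16}$$
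Thus $\|x-\bar x\|\lesssim\Delta$ and $|m_i(x)-\bar m_i|\le4\Delta r_i$. In particular, the pixels of $S$ contribute $O(\Delta\rho)$ to (14).

*Step 1: slopes at bright pixels.* If $i\in\mathbb B$, then $m_i(x^+)$ and $m_i(x^-)$ lie on opposite sides of $\bar m_i$, at distance at least $\Delta/20$ from it. If also $i\notin S$, then $s_i(\bar m_i,Y_i)$ lies between $\sigma_i^-$ and $\sigma_i^+$. Applying (14) to $Y^+$ and $Y^-$ gives
$$\sum_{i\in\mathbb B\setminus S}|\sigma_i^\pm-s_i(\bar m_i,Y_i)|\lesssim\rho. \tag{17}$$
The same holds with tildes. As $r_i\ge1/10$ on $\mathbb B$, each of the four data sets satisfies
$$\sum_{i\in\mathbb B}|\sigma_i-b_i|\lesssim W+\rho. \tag{18}$$

*Step 2: slopes at dark pixels.* Take one of the four pairs and let $x'=x^0+x-\bar x$. By (13),
$$\tilde f(x')\ge\tilde f(x)+\sum_i(\sigma_i-c_i^0)(\bar m_i-m_i^0).$$
For $i\in\mathbb B$, monotonicity of $c_i$ gives $(b_i-c_i^0)(\bar m_i-m_i^0)\ge0$. By (18), the bright terms therefore sum to at least $-O(W+\rho)$.

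For $i\in\mathbb D$, we have $m_i(x)<\mu_i$, so that
$$\sigma_i\le s_i(\mu_i,Y_i^\pm)\le c_i^0+D_i^*(Y_i^\pm).$$
Since $m_i^0-\bar m_i\in[1/4,2]$, the corresponding term is at least $\frac14|\sigma_i-b_i|-O(D_i^*(Y_i^\pm))$. Consequently,
$$\tilde f(x)-\tilde f(x')+\frac14\sum_{i\in\mathbb D}|\sigma_i-b_i|\lesssim W+\rho. \tag{19}$$

Now $|\tilde f(x')-\tilde f(x^0)|\lesssim\Delta\Lambda$, and a subgradient at $x^0$ gives $\tilde f(x)\ge\tilde f(x^0)-O(\Lambda)$. Hence (18) and (19) yield $F\lesssim W+\Lambda+\rho$. Since $\vartheta=o(1)$, (15) implies
$$\rho\lesssim\vartheta(W+\Lambda). \tag{20}$$
Inserting (20) into (19) and using $\Delta\le\vartheta$ proves (i).

*Step 3: resampling the bright pixels.* Apply (14) to $Y^+$ and $\tilde Y^-$. The terms in $\mathbb D\setminus S$ are nonnegative. By (16) and (17),
$$\sum_{i\in\mathbb B}X_i(-2\alpha_id'+h')\lesssim\Delta\rho$$
for some $d'\in[\Delta,3\Delta]$ and $|h'|\le8\Delta r$. The data sets $\tilde Y^+$ and $Y^-$ give an inequality of the same form for $-X$. With (20), we obtain
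$$\Big|\sum_i\alpha_iX_i\Big|-4r\Big|\sum_iX_i\Big|\lesssim\vartheta(W+\Lambda). \tag{21}$$

We now return to the whole probability space. Condition on the dark triples and on the unordered pair of triples at each bright pixel. This fixes $W$ and all the $|X_i|$, while the signs of the nonzero $X_i$ remain independent and uniform. Recall the Paley-Zygmund inequality
$$\mathsf P(Z\ge\lambda\mathsf EZ)\ge(1-\lambda)^2\frac{(\mathsf EZ)^2}{\mathsf EZ^2}\qquad(Z\ge0,\ 0<\lambda<1).$$
For $Z=(\sum\alpha_iX_i)^2$ we have $\mathsf EZ^2\le3(\mathsf EZ)^2$. Hence $|\sum\alpha_iX_i|\ge\|X\|/20$ with conditional probability at least $3/16$. By Chebyshev's inequality, $|\sum X_i|>4\|X\|$ has conditional probability at most $1/16$.

The left-hand side of (21) is therefore at least $\|X\|/40$ with conditional probability at least $1/8$. As (21) fails with probability at most $12\eta$, (ii) follows. ∎

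### 4.3 Bounds on $W$ and $\Lambda$

We use two pairs of parameters,
$$(\Delta_1,\eta_1)=(a\,d_N,\eta_1)\qquad\text{and}\qquad(\Delta_2,\eta_2)=(L^3d_N,L^{-3}).$$
The constants $a,\eta_1\in\,]0,1[$ are chosen in Section 4.4, and the implied constants do not depend on them. We take $\kappa=a^2\eta_1/800$ in (8). Since $G(d_N)\to\infty$, Proposition 2.1(ii) and Markov's inequality show that both pairs are attained.

If $\varphi$ is $v$-quiet, then
$$(\forall\lambda>0)\qquad\mathsf P_\varphi\Big(\sum_{i\in\mathbb B}D_i>\lambda\sqrt N\,v\Big)\le\frac2\lambda+L^{-2}. \tag{22}$$
Indeed, outside an event of probability at most $L^{-2}$, all bright pixels satisfy
$$D_i\le\min\{D_i,v\}+L^7v\,\mathbf 1_{\{D_i>v\}}.$$
By (9) and the Cauchy-Schwarz inequality, the sum of the right-hand sides has mean at most $(\sqrt N+L^7)v\le2\sqrt N\,v$.

The dark pixels obey a similar bound after averaging over $\varphi$.

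**Proposition 4.2** *Let $|\Delta|\le1/100$ and $\lambda>0$. With $\mathbb D$ the dark set of $\varphi$,*
$$\int_{-0.99}^{0.99}\mathsf P_{\varphi+\Delta}\Big(\sum_{i\in\mathbb D}D_i^*(Y_i)>\lambda\sqrt N\,\xi\Big)\,d\varphi\lesssim\frac1\lambda+\frac1L .$$

*Proof.* If $i\in\mathbb D$, its mean under $\mathsf P_{\varphi+\Delta}$ is $m=\varepsilon+(\alpha_i-\Delta)^2\le1/32\le\mu_i/2$. By (7),
$$\frac{p_m(y)}{p_{\mu_i}(y)}\lesssim\frac{e^{-y^2/(4m)}}{\sqrt m}\lesssim\frac1{|\alpha_i-\Delta|+\sqrt\varepsilon+|y|}.$$
The integral of this ratio over the positions $\varphi$ for which $i$ is dark is $\lesssim w(y)$, where
$$w(y)=\log\Big(2+\frac1{\sqrt\varepsilon+|y|}\Big).$$
We have $\int w^2p_{\mu_i}\lesssim1$ and, by (3), $w\lesssim L$. After taking expectations and integrating in $\varphi$, (11) thus gives the following bounds:

- the sum $\sum_{\mathbb D}\min\{D_i^*,2\xi\}$ contributes $O(\sqrt N\xi)$, by the Cauchy-Schwarz inequality;
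- the number of dark pixels with $D_i^*>2\xi$ contributes $O(L)$;
- the number of dark pixels with $D_i^*>2L^7\xi$ contributes $O(1/L)$.

We conclude as for (22), since $L^8\le\sqrt N$. ∎

Call $\varphi$ *regular* if $|\varphi|\le0.99$ and the probability in Proposition 4.2, with $\lambda=\lambda_0$, is at most $1/10$ for each of the shifts $\pm\Delta_1,\pm\Delta_2$. For a large constant $\lambda_0$, the nonregular points of $[-1,1]$ have measure at most $3/100$. By (22), if $\varphi$ is regular and $v$-quiet with $v\ge\xi$, then for either pair of parameters
$$W\lesssim\sqrt N\,v\quad\text{with probability at least }1/2. \tag{23}$$

**Proposition 4.3** *We have $\Lambda\lesssim\sqrt N\,\xi$.*

*Proof.* By (10), each of the intervals $[-1,-0.9]$, $[-0.05,0.05]$ and $[0.9,1]$ contains a regular $2\xi$-quiet point. Apply (23) and Proposition 4.1(i) at these points, with $(\Delta_2,\eta_2)$. We obtain three points at which
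$$\tilde f-\tilde f(x^0)\lesssim\sqrt N\,\xi+\vartheta\Lambda .$$
Their convex hull contains the ball of center $x^0$ and radius $1/4$, so the bound holds on this ball. By convexity, the Lipschitz constant on the ball of half the radius satisfies $\Lambda\lesssim\sqrt N\xi+\vartheta\Lambda$. Since $\Lambda$ is finite and $\vartheta=o(1)$, the claim follows. ∎

### 4.4 Proof of Theorem 1.2(i)

By (10), there is a regular $\varphi$ with $\xi(\varphi)\ge\xi$. Set $v=\xi(\varphi)/2$. Then $\varphi$ is $4v$-quiet but not $v$-quiet, and $\Lambda\lesssim\sqrt N\,v$.

For either pair of parameters, every $i\in\mathbb B$ and every $u\ge0$,
$$\mathsf P\big(D_i>u,\ |X_i|=D_i+\tilde D_i\big)\ge c\,\mathsf P(D_i>u)-N^{-2}. \tag{24}$$
Indeed, $Y_i^2\lesssim L$ except with probability $N^{-2}$. Given such a value, the first triple is constant with probability at least $1/2$, by (12). Moreover, $p_{\bar m_i}\ge c$ on $[0,1]$. By the definition of the median and (12), there is conditional probability at least $c$ that the second triple is constant and that $s_i(\bar m_i,\tilde Y_i)$ lies weakly on the other side of $c_i(\bar m_i)$. This proves (24).

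One of the two conditions in (9) fails.

*Case 1: the first condition fails.* Use $(\Delta_1,\eta_1)$ and set $Z=\sum_i\min\{1,X_i^2/v^2\}$. Integrating (24) gives $\mathsf EZ\ge c$. Since $\operatorname{Var}Z\le\mathsf EZ$, the Paley-Zygmund inequality shows that $\|X\|\ge cv$ with probability at least $c$.

By (22) with a large constant $\lambda$, the bright part of $W$ is $O(\sqrt Nv)$ on at least half of this event. The dark part is independent of the bright pixels, and it is $O(\sqrt Nv)$ with probability at least $4/5$. Hence there is a constant $c_1>0$, independent of $a$ and $\eta_1$, such that
$$\mathsf P\big(\|X\|>c_1(W+\Lambda)/\sqrt N\big)\ge c_1 .$$
Here $\vartheta=a/(\eta_1\sqrt N)$. Choosing $\eta_1=c_1/100$ and then $a\le c_1\eta_1/K$ contradicts Proposition 4.1(ii).

*Case 2: the second condition fails.* Use $(\Delta_2,\eta_2)$, for which $\vartheta=L^6/\sqrt N$. Let $A_i$ be the event in (24) with $u=L^7v$. Then $\sum_i\mathsf P(A_i)\ge cL^{-2}$. Keep only the shortest initial segment of $\mathbb B$ for which this inequality holds, so that $\sum_{j<i}\mathsf P(A_j)\le1/4$ for each retained $i$.

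Let $H_i$ be the event that $W-D_i-\tilde D_i\lesssim\sqrt Nv$ and that no $A_j$ with $j<i$ occurs. It is independent of $A_i$, and $\mathsf P(H_i)\ge1/4$ by (23). The events $A_i\cap H_i$ are disjoint, so their union has probability $\gtrsim L^{-2}$. On this union, $\|X\|>L^7v$ and $W+\Lambda\lesssim\sqrt Nv+\|X\|$. Therefore
$$K\vartheta(W+\Lambda)\lesssim L^6v+\vartheta\|X\|=o(\|X\|).$$
By Proposition 4.1(ii), this has probability at most $96L^{-3}$, a contradiction. ∎

## 5. A MATCHING CONVEX CRITERION

### 5.1 Construction

A linear data term pushes the minimizer onto the parabola $h=0$ and locates the line to within $N^{-1/2}$. A second term, built from a high power of the observations, gains a further factor $\log N$.

Set
$$q_i=\frac1N\sum_j\theta_j^2-\theta_i^2,\qquad Q=\sum_iq_i^2\asymp N,\qquad\beta=N^{-\gamma/4},\qquad k=\lfloor c_2L\rfloor .$$
Let $M(\alpha)$ be the moment of order $2k$ of $\mathcal N(m,m)$ with $m=\varepsilon+\alpha^2$, and let $\tau=c_3k^2/(M(\beta)\beta^3)$. The small constants $c_2$ and $c_3$ are chosen below. With $C$ as in Theorem 1.2(iii), we take
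$$f(x)=3Qx_2+\iota_C(x),\qquad\psi_i(m,y)=q_iym+\frac\tau2\,y^{2k}(\varepsilon+\beta^2-m)_+^2. \tag{25}$$
Each $\psi_i(\cdot,y)$ is convex with a Lipschitz-continuous derivative. The minimization is thus an instance of [1, Problem 1.1].

**Proposition 5.1** *For every $\varphi\in[-1,1]$ and $0<u\le\beta/k$, with probability $1-O((d_N/u)^8)$, criterion (25) has a unique minimizer $(\hat t,\hat t^2)$ and $|\hat t-\varphi|\le u$. Consequently, Theorem 1.2(ii) holds.*

*Proof.* The moment $M$ is a polynomial in $m$ with nonnegative coefficients and with degrees between $k$ and $2k$. Hence $M$ increases with $|\alpha|$, and $(\log M)'\asymp k/\beta$ on $[\beta/2,2\beta]$. In particular,
$$M(\alpha)\asymp M(\beta)\ \text{ if }|\alpha-\beta|\le3\beta/k,\qquad M(\alpha)\lesssim M(\beta)e^{-ck(\beta-|\alpha|)/\beta}\ \text{ if }|\alpha|\le\beta. \tag{26}$$

Set $\omega(\alpha)=(\beta^2-\alpha^2)_+$. In the coordinates $(t,h)$, the derivatives of the smooth part of the criterion at $h=0$ are
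$$\partial_h=3Q+\sum_iq_iY_i-\tau\sum_iY_i^{2k}\omega(\theta_i-t),$$
$$\partial_t=6Qt+2\sum_iq_iY_i(t-\theta_i)+2\tau\sum_iY_i^{2k}\omega(\theta_i-t)(\theta_i-t).$$
We have $\sum q_i=\sum q_i\theta_i=\sum q_i\theta_i^3=0$ and $\sum q_i\theta_i^2=-Q$. The terms without $\tau$ therefore have means $2Q$ and $4Q(t-\varphi)$, respectively.

Let $t=\varphi+d$ with $0<d\le\beta/k$. Replacing a sum by an integral costs at most the total variation of the summand. The last term of $\partial_t$ thus has mean
$$\frac{\tau N}2\int_0^\beta\big(M(\alpha+d)-M(\alpha-d)\big)\,\omega(\alpha)\,\alpha\,d\alpha+O(k^2).$$
The integrand is nonnegative. By (26), it is $\gtrsim d\,M(\beta)\beta^2$ on $[\beta-2\beta/k,\beta-\beta/k]$. Hence $\mathsf E\,\partial_t\ge c\,c_3kNd-O(k^2)$. The symmetric bound holds at $t=\varphi-d$.

For all $|t-\varphi|\le\beta/k$, the sum subtracted in $\partial_h$ is at most
$$V=2\tau\beta\sum_iY_i^{2k}(\beta+\beta/k-|\alpha_i|)_+ .$$
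By (26), $\mathsf EV\lesssim c_3N+k^2/\beta$. We fix $c_3$ so that $\mathsf EV\le Q$.

To control fluctuations, we use the Marcinkiewicz-Zygmund inequality for independent variables, in the form
$$\Big\|\sum_i(Z_i-\mathsf EZ_i)\Big\|_{L^8}\lesssim\Big(\sum_i\|Z_i\|_{L^8}^2\Big)^{1/2}.$$
Since $\|Y_i\|_{L^p}\asymp\sqrt{p\,\bar m_i}$ for $p\ge2$, we have $\|Y_i^{2k}\|_{L^8}\le K_0^kM(\alpha_i)$ for an absolute constant $K_0$. Fix $c_2$ so that $k^2K_0^k\le\beta^{-1/2}$. The sums involving $\tau$ have $O(N\beta)$ nonzero terms. The centered $L^8$-norms of $\partial_t$ and $\sum q_iY_i$ are then $O(\sqrt N)$, and that of $V$ is $O(\sqrt N/\beta)$.

By Markov's inequality, with probability $1-O((d_N/u)^8)$, we have $\partial_h>0$ on the whole arc $|t-\varphi|\le u$, and $\partial_t$ takes opposite signs at its ends. At a zero $\hat t$ of $\partial_t$, convexity gives, for every $x=(t,t^2+h)\in C$,
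$$\Phi_Y(x)-\Phi_Y(\hat t,\hat t^2)\ge\partial_h(\hat t)\,\big(h+(t-\hat t)^2\big).$$
Since $h\ge0$ on $C$, this proves the first claim.

For $u=\beta/k$, the exceptional probability is $O(N^{-2})$, and it contributes $O(1/N)$ to the risk. Outside this event, Proposition 2.1(i) bounds the error by a constant times $G(d_N)(1+|\hat t-\varphi|^2/d_N^2)$. Integrating the tail bound gives $R(\Phi)\lesssim G(d_N)$. ∎

### 5.2 Consequence for the position of the line

The gap also appears in the ordinary squared error, for criteria which return a profile of the correct shape.

**Corollary 5.2** *Suppose that, for every $\varphi$, with probability at least $1-1/N$, a convex criterion has a unique minimizer of the form $(\hat t,\hat t^2)$. Define $\hat t$ arbitrarily otherwise. Then, under (3),*
$$\sup_{|\varphi|\le1}\mathsf E_\varphi(\hat t-\varphi)^2\gtrsim\frac1{N\log^2N}.$$

*Proof.* Set $Z=|\hat t-\varphi|/d_N$. Proposition 2.1(i) gives
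$$R(\Phi)\lesssim1+G(d_N)\sup_\varphi\mathsf E_\varphi(Z+Z^2).$$
Since $G(d_N)\to\infty$, Theorem 1.2(i) implies $\sup_\varphi\mathsf E_\varphi Z^2\gtrsim1$. ∎

Criterion (25) attains this order. By Proposition 3.1, the exact likelihood achieves $O(\sqrt\varepsilon/N)$, which is $O(N^{-2})$ when $\varepsilon=N^{-2}$.

## 6. CONCLUSION

We have determined the order of the best risk achievable by convex pixelwise criteria in a two-coefficient problem with signal-dependent Gaussian noise and a polynomially small variance floor. In this problem, no choice of convex data terms, penalty and constraint makes up for the logarithmic term omitted in [1].

The lower bound concerns a single minimization over the model plane and, apart from Corollary 5.2, the relative error. It does not cover multistage methods, nor criteria whose minimizers may leave this plane.
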